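# Distributed optimization with Markovian switching targets and communication interruptions: a sharp threshold for error amplification in DC microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract** The distributed gradient algorithm for quadratic load allocation in DC microgrids is studied under Markovian loads and communication interruptions. The interruptions may depend on the loads and last arbitrarily long, and an interrupted line keeps its set point. The worst-case tracking error has a sharp threshold in the local index $\chi=\max_v R_v\sum_{f\ni v}1/S_f$, where $R_v$ and $S_f$ are the bus and line cost weights. If $\chi<1$ and the step size is small enough, the noise-free error at every bus of every network is at most $4\chi/(1-\chi^2)$ times the load amplitude. This constant is best possible. For every $\chi>1$, there are bounded-degree networks with $n$ buses and condition number at most $1+2\chi$ on which a single two-state load produces a worst-case steady-state error $e^{\Theta(n)}$, however small the step size. The proof bounds the worst-case error of any network from below by a weighted count of its self-avoiding paths. Exponential growth also occurs on square grids and on some radial feeders when the line weights are small.

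**Keywords** distributed optimization, Markovian switching target, communication interruption, asynchronous iteration, self-avoiding path, DC microgrid

## 1 Introduction

Load allocation in a DC microgrid is an optimization problem whose solution moves with the loads. Xie et al. [1] studied a gradient algorithm in which each line updates its current from neighboring data. For Markovian loads and noisy gradients, they showed that the mean error vanishes and identified a tradeoff in the step size. They left the effect of communication interruptions open.

Packet loss in such microgrids was considered in [2], and tracking with independent random updates in [3]. For arbitrary outages, the available tool is the theory of asynchronous iterations [4,5] and its extensions to moving targets [6,7]. Its size-independent guarantees rest on contraction in a maximum norm, which amounts to diagonal dominance of the Hessian. That theory also permits stale data. Without stale data, a static problem needs no dominance condition, since every update lowers the cost.

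Results on products of projections [8–10] suggest that the iterates of a fixed system remain bounded when the target moves. They do not determine whether a large network is as safe as a small one. This paper settles that question for the algorithm of [1] with quadratic costs, under interruptions that may depend on the loads. The contributions are as follows:

(1) Locating the exact threshold $\chi=1$ between size-independent and exponentially large worst-case errors, with the exact worst-case constant below it;

(2) Halving, for networks of identical components with a given maximum degree, the line weight required by diagonal dominance, and showing that the new requirement is optimal to within an additive $1/2$;

(3) Proving a lower bound by self-avoiding paths on every network, and a single-exponential upper bound for every positive definite Hessian;

(4) Establishing exponential amplification on square grids with the line weights used in [1], and on radial feeders with smaller line weights.

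Sections 2 and 3 describe the problem and the algorithm. Section 4 states the threshold, and Section 5 gives the general bounds behind it. Section 6 treats grids and feeders, and Section 7 concludes. All proofs are in the appendixes.

## 2 Problem formulation

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbf 1_i$ is a coordinate unit vector, and $\|x\|_M^2=x^{\mathrm T}Mx$. The extreme eigenvalues of a positive definite matrix $M$ are $\lambda\le L$, and $\kappa=L/\lambda$.

The network is a connected simple graph with $n$ buses and a set $\mathcal E$ of $m$ lines. Its oriented incidence matrix is $A\in\mathbb R^{n\times m}$. The line currents $x$, loads $\ell$, and inputs $u$ satisfy $u=Ax+\ell$. Since the model is linear, all variables are measured from a nominal load and its optimal solution.

Let $D_k$ be diagonal, with entry 1 for each line that can communicate at time $k$ and 0 otherwise.

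**Assumption 1.** The pair $(\ell_k,D_k)$ is a function of a finite, irreducible, aperiodic Markov chain. For given $h_v\in[0,1]$, the loads lie in the box $|R_v\ell^v|\le h_v$, where $R_v>0$ is the cost weight of bus $v$.

### 2.1 Performance index

As in [1], the problem at load $\ell$ is

$$\min_{x,u}\ \tfrac12(x^{\mathrm T}Sx+u^{\mathrm T}Ru)\quad\text{s.t.}\quad u=Ax+\ell,$$

where $S=\operatorname{diag}\{S_f\}$ and $R=\operatorname{diag}\{R_v\}$ are positive definite. Define the *index* $\chi$ of the network by

$$\chi_v=R_v\sum_{f\ni v}\frac1{S_f},\qquad \chi=\max_v\chi_v .$$

A network has *identical components* if $R=I$ and $S=\rho I$. If its maximum degree is $\Delta$, then $\chi=\Delta/\rho$ and $\kappa\le1+2\chi$.

### 2.2 Global optimality conditions

Put $M=S+A^{\mathrm T}RA$ and $B=A^{\mathrm T}R$. The optimal current is $x^*(\ell)=-M^{-1}B\ell$. The marginal costs $p=Ru^*$ satisfy

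$$(1+\chi_v)p^v=R_v\ell^v+\sum_{w\sim v}\frac{R_v}{S_{vw}}p^w. \tag{1}$$

Applying (1) at a bus that maximizes $|p^v|$ gives $|p^v|\le1$ for all $v$. A second application gives

$$|R_v(Ax^*(\ell))^v|=|p^v-R_v\ell^v|\le\frac{2\chi}{1+\chi}. \tag{2}$$

## 3 Distributed optimization algorithm

With interruptions, the algorithm of [1] becomes

$$x_{k+1}=x_k-\mu D_k(Mx_k+B\ell_k+d_k),\qquad x_0=0, \tag{3}$$

where $d_k$ is the observation noise. An active line uses current data, and an interrupted line holds its value. The tracking error is measured at the buses, with the same weighting as the loads:

$$e_k=R(u_k-u_k^*)=RA\,(x_k-x^*(\ell_k)).$$

**Assumption 2.** The step size satisfies $0<\mu\le1/L$ and $\mu\sum_{f\ni v}M_{ff}\le1$ for every bus $v$.

This assumption is in force for all results on networks. The first result shows that interruptions cannot make the contribution of the noise large.

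**Lemma 1.** Let $\{d_k\}$ have zero mean and be independent of $\{(\ell_k,D_k)\}$. Suppose that every stacked vector $(d_0,\dots,d_k)$ has covariance at most $\sigma^2I$. Then the noise adds to $\mathbb E|e_k^v|^2$ a term in $[0,\mu\sigma^2R_v]$.

We therefore set $d_k=0$ from now on. The *amplification* of a network is

$$\mathcal A=\sup\ \max_v\ \limsup_{k\to\infty}\big(\mathbb E|e_k^v|^2\big)^{1/2},$$

where the supremum is over all processes satisfying Assumption 1 with $h\equiv1$.

## 4 Fundamental threshold

The exponential lower bounds need only one varying load, whose law can be fixed in advance.

**Definition 1.** Consider a family of networks with $R=I$ and $n\to\infty$. In each, one designated load takes the values $\pm1$, and all other loads are zero. The family has *exponential amplification* if there are $c_1,c_2>0$ such that, for all large $n$ and every admissible $\mu$:

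(1) if the load flips with any prescribed probability $\varepsilon\in(0,1)$ per step, then some interruption process satisfying Assumption 1 gives $\liminf_k\mathbb E[e_k^v]\ge e^{c_1n}$ at some bus $v$;

(2) all load and interruption sequences give $\max_v|e_k^v|\le e^{c_2n}$ for all $k$.

**Theorem 1.** (1) If $\chi<1$, then for all interruption sequences and all load sequences with $|R_v\ell_k^v|\le1$,

$$|e_k^v|\le\frac{4\chi}{1-\chi^2}\qquad\text{for all }k\text{ and }v. \tag{4}$$

(2) For each $\chi\in(0,1]$, complete graphs with identical components and index $\chi$ satisfy $\mathcal A\to4\chi/(1-\chi^2)$ as $n\to\infty$. The limit is infinite for $\chi=1$.

(3) For each $\chi>1$, some family with index $\chi$, identical components, and bounded degree has exponential amplification.

**Remark 1.** Without interruptions, the mean error tends to zero [1, Theorem 1]. Part (3) shows that with interruptions even the mean can be exponentially large, although $\kappa\le1+2\chi$. Reducing $\mu$ or $\varepsilon$ does not remove this error.

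For a fixed maximum degree, the threshold can be located more finely.

**Theorem 2.** Consider networks with identical components and maximum degree at most $\Delta$, where $\Delta\ge2$.

(1) If $\rho>\Delta-2$, then $\mathcal A\le2+2\Delta/(\rho+2-\Delta)$. The same bound holds for $|e_k^v|$ on every sample path.

(2) If $\rho<\Delta-5/2$, then $\mathcal A$ is unbounded, even among trees.

**Remark 2.** On a $\Delta$-regular network, $M$ has diagonal entries $\rho+2$ and absolute off-diagonal row sums $2\Delta-2$. Diagonal dominance, with or without diagonal scaling, thus requires $\rho>2(\Delta-2)$. In the absence of stale data, half of this is enough.

## 5 Error analysis

### 5.1 Lower bound by self-avoiding paths

Regard line $f$ as a resistor $S_f$, and connect each bus $w$ to ground through a resistor $R_w$. Let $\gamma=(v_0,\dots,v_l)$, $l\ge1$, be a path with distinct vertices. Let $Z_j$ be the effective resistance from $v_j$ to ground after $v_0,\dots,v_{j-1}$ are deleted. Note that $Z_j\le R_{v_j}$. Define

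$$W(\gamma)=\prod_{j=1}^l\frac{R_{v_{j-1}}}{R_{v_{j-1}}+S_{v_{j-1}v_j}+Z_j},\qquad 
\Pi(v)=\sum_{\gamma:\,v_0=v}(h_{v_{l-1}}+h_{v_l})\,W(\gamma).$$

**Theorem 3.** Let $\ell_k$ be any irreducible aperiodic chain on the corners of the load box, with stationary law $\nu$. For every bus $v$ and every $\delta>0$, there is an interruption process satisfying Assumption 1 such that

$$\liminf_{k\to\infty}\mathbb E[e_k^v]\ge\Pi(v)-\mathbb E_\nu[R_v(Ax^*(\ell))^v]-\delta. \tag{5}$$

The middle term vanishes when $\nu$ has zero mean.

**Remark 3.** While the lines at $v$ are frozen, the entire remaining network can be used to drive one neighbor of $v$. It can then be reused for the next neighbor. This reuse is why all self-avoiding paths contribute, even when they overlap. The effect resembles voltage multiplication in switched-capacitor converters [11], and the vertex-deletion recursion resembles the self-avoiding-walk tree of Weitz [12].

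### 5.2 Upper bound for general Hessians

In this subsection, $M$ is any positive definite matrix of order $m$, and

$$x_{k+1}=x_k-\mu D_k(Mx_k+b_k),\qquad 0<\mu\le1/L. \tag{6}$$

**Theorem 4.** If $\|b_k\|\le\beta$ for all $k$, then for every interruption sequence,

$$\|x_k\|_M^2\le\|x_0\|_M^2+2(6\kappa)^m\beta^2/\lambda .$$

Boundedness for successive projections goes back to [8,9]. Theorem 4 gives a single-exponential constant and covers simultaneous gradient updates. Exponential dependence on $m$ cannot be avoided even when $\kappa$ is close to 1.

**Proposition 1.** For every $\kappa_0>1$, there is an integer $q$ with the following property. For each $N\ge2$, some $M$ of order $qN$ has unit diagonal, $\kappa\le\kappa_0$, and $\sup\|x_k\|_M\ge2^{N-1}/q$. The supremum is over trajectories of (6) with $x_0=0$ and $b_k=\pm\mathbf 1_1$.

## 6 Application study

### 6.1 Meshed and radial networks

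The six-bus trolleybus example in [1] has $R=I$, line weights between $0.31$ and $0.40$, and $\chi\approx8.07$. The next result covers large meshed networks built from the same components.

**Theorem 5.** Fix $s_0\in(0,0.62]$. Square grids with $R=I$, all $S_f\in[s_0,0.62]$, and the varying load at a corner have exponential amplification.

Loops are not necessary. The *comb* $G_N$ consists of a main feeder $v_0,\dots,v_N$, with a lateral path of three buses attached to each of $v_1,\dots,v_N$. It has $4N+1$ buses and degree at most 3.

**Theorem 6.** Fix $\rho\in(0,1/20]$. Combs with identical components and the varying load at $v_0$ have exponential amplification. Moreover, there are $g,C>1$, depending only on $\rho$, such that for large $N$ some periodic load and interruption sequence produces a peak error of at least $g^N$. Its period is at most $C^N/\mu$, and every line is active in each period.

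Thus, if outages are limited to $\tau$ steps and $\mu\tau$ is large, the worst peak error over combs still grows at least as a positive power of $\mu\tau$.

### 6.2 Role of dependence between loads and interruptions

In the families of Theorems 1(3), 5, and 6, both $\beta=\max\|B\ell\|$ and $1/\lambda$ are bounded. Neither disturbance alone then causes growth with $n$. Without interruptions, $\|x_k\|\le\beta/\lambda$. With a constant load, $\|x_k-x^*\|_M$ is nonincreasing.

Suppose next that the two-state load is stationary and independent of the interruptions, with $\varepsilon\le1/2$. The stacked covariance of $B\ell_k$ is at most $(\beta^2/\varepsilon)I$. Treating this sequence as the noise in Lemma 1 gives $\mathbb E|(Ax_k)^v|^2\le\mu\beta^2/\varepsilon$. For fixed $\varepsilon$, exponential growth in mean square therefore requires dependence between loads and interruptions.

Exponentially large peaks do not require dependence. Suppose that all packets are lost independently, with a probability in $(0,1)$. Then every finite pattern of loads and active lines occurs infinitely often, including the patterns constructed below. Such peaks occur almost surely, although they may be extremely rare.

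## 7 Concluding remarks

For quadratic costs and unrestricted interruptions, algorithm (3) has a size-independent error bound on all networks of index $\chi$ exactly when $\chi<1$. Above this threshold, the worst-case error can grow exponentially with the number of buses. The interruption patterns constructed to attain this growth are exponentially long.

The threshold concerns the iteration on line currents. One may instead apply the classical asynchronous Jacobi method [5] to (1), and set each current from the last marginal costs exchanged across its line. Without noise, each update is a convex combination. Starting from zero, this gives $|p^v|\le1$ and $|e_k^v|\le2\chi+2$ on every network. The results above are a reason to prefer such an iteration when $\chi>1$ and outages may depend on the load.

The exact threshold for each fixed degree, and the thresholds for nonquadratic and AC models, remain open.

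## Appendix A Proofs of Lemma 1 and Theorem 4

**Proof of Lemma 1.** Condition on the loads and interruptions, and put $T_k=I-\mu D_kM$. The noise contributes a zero-mean vector $\sum_{j<k}C_{k,j}d_j$ to $x_k$. Its covariance is at most $\sigma^2\Sigma_k$, where $\Sigma_k=\sum_jC_{k,j}C_{k,j}^{\mathrm T}$ satisfies

$$\Sigma_0=0,\qquad \Sigma_{k+1}=T_k\Sigma_kT_k^{\mathrm T}+\mu^2D_k .$$

Since $\mu L\le1$,

$$T_kM^{-1}T_k^{\mathrm T}=M^{-1}-2\mu D_k+\mu^2D_kMD_k\preceq M^{-1}-\mu D_k .$$

By induction, $\Sigma_k\preceq\mu M^{-1}$. Finally, $A^{\mathrm T}RA\preceq M$ implies $RAM^{-1}A^{\mathrm T}R\preceq R$. ∎

For a set $F$ of coordinates, let $P_Fx$ minimize $\|\cdot\|_M$ among vectors that agree with $x$ outside $F$. Thus $P_F$ is the $M$-orthogonal projection onto $\{x:(Mx)_F=0\}$, and it annihilates vectors supported on $F$. With $r=Mx$,

$$\|x\|_M^2-\|P_Fx\|_M^2=r_F^{\mathrm T}M_{FF}^{-1}r_F\in\big[\|r_F\|^2/L,\ \|r_F\|^2/\lambda\big]. \tag{A1}$$

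**Proof of Theorem 4.** Let $t_0=0$ and $t_{j+1}=6\kappa t_j+10\beta^2/\lambda$, so that $t_m\le2(6\kappa)^m\beta^2/\lambda$. Define

$$V(x)=\max_F\{\|P_Fx\|_M^2+t_{|F|}\}.$$

Then $\|x\|_M^2\le V(x)\le\|x\|_M^2+t_m$, so it suffices to show that no step $x\mapsto x^+$ increases $V$. Since $V$ is convex, we may take $\mu=1/L$.

Let $U$ be the active set, $s=x^+-x$, and $r^+=Mx^+$. From $DMx=-Ls-Db$, we obtain

$$\|x\|_M^2-\|x^+\|_M^2=2L\|s\|^2+2b^{\mathrm T}s-\|s\|_M^2\ge\frac L2\|s\|^2-\frac{2\beta^2}L .$$

Also, $Dr^+=-Db-D(LI-M)s$, so $\|r_U^+\|\le\beta+L\|s\|$. Hence

$$\|x\|_M^2-\|x^+\|_M^2\ge\frac{\|r^+_U\|^2-10\beta^2}{4L}. \tag{A2}$$

Let $F$ attain $V(x^+)$, and put $j=|F|$. If $U\subset F$, then $P_Fx^+=P_Fx$ and $V(x^+)\le V(x)$.

Otherwise, compare $F$ with $\emptyset$ and with $F\cup U$. By (A1),

$$\|r_F^+\|^2\le Lt_j,\qquad \|r^+_{F\cup U}\|^2\ge\lambda(t_{j+1}-t_j).$$

It follows that $\|r_U^+\|^2\ge4Lt_j+10\beta^2$. By (A2),

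$$V(x^+)\le\|x^+\|_M^2+t_j\le\|x\|_M^2\le V(x).\qquad∎$$

## Appendix B Proof of Theorem 3

Consider (6) with $b_k$ in a finite symmetric set $\mathcal B$, and define the seminorm $|y|_{\mathcal B}=\max_{b\in\mathcal B}b^{\mathrm T}y$. For a network, $\mathcal B$ is the image under $B$ of the corners of the load box, so $|y|_{\mathcal B}=\sum_wh_w|(Ay)^w|$.

A *schedule* is a finite sequence of coordinate sets $F_1,\dots,F_J$. Its *length from $z$* is

$$\sum_{j=1}^J|z_j-z_{j-1}|_{\mathcal B},\qquad z_0=z,\quad z_j=P_{F_j}z_{j-1}.$$

Let $\Lambda_E(z)$ be the supremum of these lengths over schedules with all $F_j\subset E$.

If the active set $F$ and the forcing $b$ are held fixed, the iterates starting at $x$ converge to

$$P_Fx-(I-P_F)M^{-1}b. \tag{B1}$$

Their $M$-distance to this point shrinks by a factor of at most $1-\mu\lambda$ per step. We call the map (B1) a *phase*.

Start from 0 and apply the phases $(F_j,b_j)$ in the order $j=J,\dots,1$. Since the projections are $M$-self-adjoint, the result $\bar x$ satisfies

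$$z^{\mathrm T}M\bar x=\sum_{j=1}^Jb_j^{\mathrm T}(z_j-z_{j-1}). \tag{B2}$$

For suitable $b_j$, the right side is the length of the schedule. In particular, $\Lambda_E$ is finite by Theorem 4. As a finite supremum of seminorms, it is a seminorm. It depends on $z$ only through $(Mz)_E$.

Any schedule within $F$, followed by $P_F$, ends at $P_Fz$. Therefore

$$\Lambda_E(z)\ge\Lambda_F(z)+\Lambda_E(P_Fz),\qquad F\subset E. \tag{B3}$$

The next lemma allows the gains from different possible first moves to be added.

**Lemma B1.** Let $\Lambda$ be a seminorm on a finite-dimensional space $X$. Let $\phi_1,\dots,\phi_d$ be linearly independent functionals, let $g_i\ge0$, and let $T_i:X\to X$ be a linear map fixing $\ker\phi_i$ pointwise. Suppose that

$$\Lambda(z)\ge g_i|\phi_i(z)|+\Lambda(T_iz)\qquad\text{for all }i\text{ and }z.$$

Then $\Lambda(y)\ge\sum_ig_i|\phi_i(y)|$ for all $y$.

*Proof.* Choose $z$ with $\phi_i(z)=-i\,\phi_i(y)$ for all $i$. The function $\psi(s)=\Lambda(z+sy)$ is convex, with slopes in $[-\Lambda(y),\Lambda(y)]$. The point $z+iy$ lies in $\ker\phi_i$ and is fixed by $T_i$. The hypothesis and the triangle inequality thus give, for $s>0$,

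$$\psi(i+s)+\psi(i-s)\ge2sg_i|\phi_i(y)|+2\psi(i).$$

The slope of $\psi$ therefore jumps by at least $2g_i|\phi_i(y)|$ at $i$. The sum of all its jumps is at most $2\Lambda(y)$. ∎

**Lemma B2.** If $F\subset E$ and $(Mz)_F=0$, then

$$\Lambda_E(z)\ge\sum_{f\in E\setminus F}\frac{|(Mz)_f|}{\|P_F\mathbf 1_f\|_M^2}\big(|\mathbf 1_f|_{\mathcal B}+\Lambda_F(\mathbf 1_f)\big).$$

*Proof.* Let $X=\{z:(Mz)_F=0\}$. Fix $f\in E\setminus F$, and put

$$K_f=\|P_F\mathbf 1_f\|_M^2\in(0,M_{ff}],\qquad g_f=|\mathbf 1_f|_{\mathcal B}+\Lambda_F(\mathbf 1_f).$$

For $z\in X$, we have $P_{\{f\}}z=z+s\mathbf 1_f$ with $s=-(Mz)_f/M_{ff}$. Since $(Mz)_F=0$, we also have $\Lambda_F(z+s\mathbf 1_f)=|s|\Lambda_F(\mathbf 1_f)$. By (B3),

$$\Lambda_E(z)\ge|s|g_f+\Lambda_E(z'),\qquad z'=z+sP_F\mathbf 1_f\in X .$$

Moreover, $(Mz')_f=(1-K_f/M_{ff})(Mz)_f$.

Repeat this move. The values $|s|$ sum to $|(Mz)_f|/K_f$, and the points converge to $P_{F\cup\{f\}}z$. By continuity,

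$$\Lambda_E(z)\ge g_f|(Mz)_f|/K_f+\Lambda_E(P_{F\cup\{f\}}z).$$

The functionals $z\mapsto(Mz)_f$, $f\in E\setminus F$, are linearly independent on $X$. Lemma B1 completes the proof. ∎

Return to a network, and put $z^v=M^{-1}B\mathbf 1_v$, so that $(z^v)^{\mathrm T}Mx=R_v(Ax)^v$.

**Lemma B3.** Theorem 3 holds with $\Lambda_{\mathcal E}(z^v)$ in place of $\Pi(v)$.

*Proof.* Choose a schedule whose length from $z^v$ exceeds $\Lambda_{\mathcal E}(z^v)-\delta/2$. By appending one set, we may assume that $F_J=\mathcal E$. Choose corner loads $\ell^{(j)}$ for which (B2) equals this length. Since $P_{\mathcal E}=0$, the phases lead to the same point $\bar x$ from every initial point.

Introduce a clock chain independent of the load. It cycles through the states $J,\dots,1,0$. It leaves each state $j\ge1$ with probability $\theta\in(0,1)$ per step, and leaves state 0 with probability $\theta^2$. When the clock is at $j\ge1$ and $\ell_k=\ell^{(j)}$, activate exactly the lines in $F_j$. At all other times activate none. The product chain is irreducible and aperiodic, so Assumption 1 holds.

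Let $k\to\infty$ and then $\theta\to0$. The clock is at 0 with probability tending to one, and its preceding $J$ holding times tend to infinity in probability. By independence and ergodicity of the load, so does the number of active steps during each of them.

The iterates are uniformly bounded by Theorem 4. Hence $x_k\to\bar x$ in probability and in mean, in this iterated limit. The law of $\ell_k$ tends to $\nu$, so the claim follows for small $\theta$. ∎

**Proof of Theorem 3.** For an induced subgraph $H$ containing $v$, let $E(H)$ be its set of lines, and put $\Gamma(H,v)=\Lambda_{E(H)}(z^v)$. Apply Lemma B2 with $E=E(H)$, $F=E(H-v)$, and $z=z^v$.

For a line $f=vw$ of $H$, we have $|(Mz^v)_f|=R_v$ and $|\mathbf 1_f|_{\mathcal B}=h_v+h_w$. Also, $(M\mathbf 1_f)_F=\pm(Mz^w)_F$, so $\Lambda_F(\mathbf 1_f)=\Gamma(H-v,w)$.

Let $Z_{H-v}(w)$ be the resistance from $w$ to ground in $H-v$. It is the least energy of a unit flow from $w$ to ground, so

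$$\|P_F\mathbf 1_f\|_M^2=R_v+S_f+Z_{H-v}(w).$$

Consequently,

$$\Gamma(H,v)\ge\sum_{w\sim v\text{ in }H}\frac{R_v\,\big(h_v+h_w+\Gamma(H-v,w)\big)}{R_v+S_{vw}+Z_{H-v}(w)} .$$

Iterating from the full network gives $\Lambda_{\mathcal E}(z^v)\ge\Pi(v)$. Now apply Lemma B3. ∎

## Appendix C Proofs of Theorems 1 and 2

The upper bounds use an invariant polytope at each bus. Bounding all subset sums by a concave function is an idea familiar from Lovász and Simonovits [13].

**Lemma C1.** Let $a_0,\dots,a_d>0$ have sum $a$, let $\eta\ge0$, and put $\varphi(s)=s(a-s)$. Write $y(J)=\sum_{i\in J}y_i$, and define $a(J)$ similarly. Let

$$\mathcal K=\{y\in\mathbb R^d:\ |y(J)|\le\eta\,\varphi(a(J))\text{ for all }J\subset\{1,\dots,d\}\}.$$

Suppose that $y\in\mathcal K$ and

$$y_i^+=y_i-\mu_i\Big(\frac{y_i}{a_i}+\frac1{a_0}\sum_{j=1}^dy_j-\xi_i\Big),$$

where $|\xi_i|\le\eta(a_0+a_i)$, $\mu_i\ge0$, and $\sum_i\mu_i(1/a_i+1/a_0)\le1$. Then $y^+\in\mathcal K$.

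*Proof.* Put $y_0=-\sum_{i\ge1}y_i$. Since $\varphi(s)=\varphi(a-s)$, membership in $\mathcal K$ means that $y(J)\le\eta\varphi(a(J))$ for all $J\subset\{0,\dots,d\}$.

The vector $y^+$ is a convex combination of $y$ and the $d$ vectors obtained by changing one coordinate $i$ until its bracket vanishes. It suffices to treat one such vector $y'$. Only coordinates $0$ and $i$ change, their sum is preserved, and $y_i'/a_i-y_0'/a_0=\xi_i$.

Only sets $J$ containing exactly one of $0,i$ are affected. Write $\{0,i\}=\{r,t\}$ with $r\in J$ and $t\notin J$. Then

$$y'(J)=\frac{a_t\,y(J\setminus\{r\})+a_r\,y(J\cup\{t\})}{a_r+a_t}+\frac{a_ra_t}{a_r+a_t}\Big(\frac{y_r'}{a_r}-\frac{y_t'}{a_t}\Big).$$

With $s=a(J)$, the first term is at most

$$\eta\,\frac{a_t\varphi(s-a_r)+a_r\varphi(s+a_t)}{a_r+a_t}=\eta\varphi(s)-\eta a_ra_t .$$

The second term is at most $\eta a_ra_t$. ∎

For each bus $v$ and line $f=vw$, put $y_{v,f}=A_{vf}x^f$. Then $(Ax)^v=\sum_{f\ni v}y_{v,f}$, and an active line obeys

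$$y_{v,f}^+=y_{v,f}-\mu\big[S_fy_{v,f}+R_v(Ax)^v-R_w(Ax)^w+R_v\ell^v-R_w\ell^w\big]. \tag{C1}$$

**Proof of Theorem 1.** (1) Put $Y=2/(1-\chi)$. At bus $v$, define $\mathcal K_v$ using $a_0=1/R_v$, $a_f=1/S_f$, and $\eta=R_vY$. We show by induction that $(y_{v,f})_{f\ni v}\in\mathcal K_v$ for all $v$ simultaneously. This holds at time 0.

If it holds at time $k$, taking $J$ to be all lines at $v$ gives

$$|R_v(Ax_k)^v|\le\chi_vY\le\chi Y. \tag{C2}$$

Equation (C1) has the form in Lemma C1, with $\mu_f\in\{0,\mu\}$ and

$$\xi_f=R_w(Ax_k)^w+R_w\ell_k^w-R_v\ell_k^v,\qquad |\xi_f|\le\chi Y+2=Y=\eta a_0 .$$

Assumption 2 supplies the step-size condition, so the induction closes. By (C2) and (2),

$$|e_k^v|\le\frac{2\chi}{1-\chi}+\frac{2\chi}{1+\chi}=\frac{4\chi}{1-\chi^2}.$$

(2) Take the complete graph with $\rho=(n-1)/\chi$ and $h\equiv1$. Since $Z_j\le1$,

$$\Pi(v)\ge2\sum_{l=1}^{n-1}\frac{(n-1)\cdots(n-l)}{(\rho+2)^l}.$$

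The $l$th summand tends to $\chi^l$, so $\liminf_n\Pi(v)\ge2\sum_{l\ge1}\chi^l$.

At the corner with $\ell^v=1$ and all other loads $-1$, Eq. (1) gives

$$(Ax^*)^v=-\frac{2(n-1)}{\rho+n}\to-\frac{2\chi}{1+\chi}.$$

Apply Theorem 3 with $\nu$ nearly concentrated on this corner. For $\chi<1$, part (1) gives the matching upper bound.

(3) Arrange $N\ge2$ complete graphs on $q$ vertices in a row. Give each distinct entry and exit vertices, and join each exit to the next entry by one line. The maximum degree is $q$. Take $\rho=q/\chi$ and $t=1/(\rho+2)$.

Choose $\zeta>0$ with $\chi(1-\zeta)>1$, and put $j=\lfloor\zeta q\rfloor$. Assign weight $t$ to each line. The entry-to-exit paths with $j$ intermediate vertices, each followed by one joining line, have total weight

$$t^{j+2}(q-2)\cdots(q-1-j)\ge t^2\big(t(q-1-j)\big)^j .$$

This tends to infinity with $q$. Fix $q$ for which it is at least 2.

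Place the varying load at the last exit, and let $v$ be the first entry. Concatenating paths gives $\Pi(v)\ge2^N=2^{n/q}$, and Theorem 3 gives the lower bound in Definition 1. The upper bound follows from Theorem 4, Eq. (2), and $|(Ax)^v|\le\|x\|_M$, because $m=O(n)$ and $\kappa$, $\beta$, $1/\lambda$ are bounded. ∎

**Proof of Theorem 2.** (1) Put $Y=2(\rho+1)/(\rho+2-\Delta)$. At every bus use $a_0=1$, $a_f=1/(\rho+1)$, and $\eta=Y/(1+a_f)$. Since $y_{w,f}=-y_{v,f}$, Eq. (C1) has the form in Lemma C1 with

$$\xi_f=\sum_{f'\ni w,\ f'\ne f}y_{w,f'}+\ell^w-\ell^v .$$

Membership in $\mathcal K_w$ gives

$$|\xi_f|\le Y\frac{\Delta-1}{\rho+1}+2=Y=\eta(a_0+a_f).$$

The same induction as before yields $|(Ax_k)^v|\le\eta\Delta a_f\le2\Delta/(\rho+2-\Delta)$. Now add (2).

(2) Take the complete $d$-ary tree of depth $N$, with $d=\Delta-1$ and $h\equiv1$. At a nonleaf vertex whose parent has been deleted, the resistance to ground is at most $(1+d/(\rho+1))^{-1}\le1/2$. Counting paths of length $N-1$ from the root $v$ gives

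$$\Pi(v)\ge2\Big(\frac d{\rho+3/2}\Big)^{N-1}\to\infty .$$

Theorem 3 completes the proof. ∎

## Appendix D Proofs of Proposition 1 and Theorems 5 and 6

**Proof of Proposition 1.** Let $q$ be a large power of 2, and let $H$ be a symmetric Hadamard matrix of order $q$. Take $M$ block tridiagonal, with $N$ diagonal blocks $I$ and adjacent blocks $(2/q)H$. Its spectrum lies in $[1-4/\sqrt q,1+4/\sqrt q]$, so $\kappa\le\kappa_0$ for large $q$.

Let $E_j$ consist of the first $j$ blocks. For $j<N$, let $\Gamma_j$ be the minimum of $\Lambda_{E_j}(\mathbf 1_i)$ over $i$ in block $j+1$. Lemma B2 with $F=E_{j-1}$ gives $\Gamma_1\ge2/q$ and

$$\Gamma_j\ge q\cdot\frac2q\,\Gamma_{j-1}=2\Gamma_{j-1}.$$

The result follows from (B2), since $\|\mathbf 1_i\|_M=1$. ∎

**Proof of Theorem 5.** Let $C_N(t)$ be the sum of $t^{|\gamma|}$ over the self-avoiding paths joining two opposite corners of the square grid of side $N$. Let $\mu_c$ be the connective constant of the square lattice. Madras [14] proved that $\lim_NC_N(t)^{1/N^2}>1$ whenever $t>1/\mu_c$, and Jensen [15] proved that $\mu_c>2.625$.

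At the corner $v$ opposite the load, $\Pi(v)\ge C_N(1/2.62)$. Theorem 3 gives the lower bound. Theorem 4 gives the upper bound as in Theorem 1(3). ∎

**Proof of Theorem 6.** View $G_1\subset\dots\subset G_N$ as subgraphs. We construct a schedule within $E(G_j)$ whose last set is $E(G_j)$. Let $J_j$ be its number of sets, and let $\Gamma_j$ be its length from $z^{v_j}$.

For any set $F$ of lines, $P_Fz^v-z^v$ minimizes $x^{\mathrm T}Sx+\|Ax+\mathbf 1_v\|^2$ over vectors $x$ supported on $F$. It is thus the electrical flow from $v$ to ground, of unit total current, using only the lines in $F$. In particular, the one-set schedule $E(G_1)$ has $\Gamma_1>0$.

For $j\ge2$, let $f=v_{j-1}v_j$. A *round* consists of the set $\{f\}$ followed by the schedule for $G_{j-1}$. The schedule for $G_j$ has three parts:

1. Perform $r$ rounds.
2. Perform $r$ further rounds, each preceded by the set of three lateral lines at $v_j$.
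3. Apply $E(G_j)$.

At the start of each round, $Mz$ vanishes on $E(G_{j-1})$. As in Lemma B2, a round that changes coordinate $f$ by $s$ has length at least $|s|\Gamma_{j-1}$.

Let $a=\rho+Z_{G_{j-1}}(v_{j-1})$, and let $y$ be the conductance to ground of a lateral, including its attaching line. By current division, the net changes in coordinate $f$ after the first and second parts tend, as $r\to\infty$, to

$$\frac1{1+a}\quad\text{and}\quad\frac1{1+(1+y)a},$$

with a common sign.

This convergence is uniform in $j$ and $N$. Indeed, both parts are cyclic minimizations over at most three blocks. After a sweep, the squared gradient on these blocks is at most a constant times $L$ times the decrease of $\|z\|_M^2$ during the sweep. By (A1), convergence is therefore geometric, at a rate depending only on $\kappa\le1+6/\rho$. Also, $\|z^{v_j}\|_M\le1$.

The total movement of coordinate $f$ is thus at least the following quantity, up to an error that tends to zero uniformly as $r\to\infty$:

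$$\frac2{1+a}-\frac1{1+(1+y)a}=1+\frac{a\,[(1+y)(1-a)-2]}{(1+a)(1+(1+y)a)}. \tag{D1}$$

Splitting a unit current equally among the three lateral buses gives $1/y\le1/3+14\rho/9$. Hence $2.4\le y\le3$. Moreover, $\rho\le a\le\rho+1/(1+y)$, so

$$(1+y)(1-a)\ge(1+y)(1-\rho)-1\ge2.23 .$$

It follows that (D1) is at least $1+\rho/50$. For some fixed $r$ depending only on $\rho$, we obtain

$$\Gamma_j\ge(1+\rho/100)\Gamma_{j-1},\qquad J_j\le2r(J_{j-1}+2)+1 .$$

Lemma B3 and Theorem 4 now give exponential amplification.

For the periodic statement, choose the loads as in (B2), run the phases in reverse order for $s$ steps each, and repeat. The first phase activates every line, and its limit does not depend on its starting point. Both $J_N$ and the norms of the iterates are at most $e^{O(N)}$.

The maps (B1) are nonexpansive in the $M$-norm. At the end of each period, the iterate is therefore within $e^{O(N)}(1-\mu\rho)^s$ of $\bar x$. Some $s=O(N/\mu)$ makes this distance at most 1. By (2), the error at $v_N$ is then at least $\Gamma_N-3$, and the period is $sJ_N\le C^N/\mu$. ∎
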